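\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Distribution-free linear convergence for streaming linear and rectified linear systems with Massart corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
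\maketitle

\begin{abstract}
We introduce signed recursive least squares (SRLS), a streaming regression method that tolerates Massart noise of any rate $p<1/2$ and performs one rank-one update per sample. On every stream of linear measurements in $\R^d$, even an infinite and adaptively chosen one, it reads $O(d\log(1/\eps)/(1-2p)^2)$ responses for small $\eps$ and predicts all the others to accuracy $\eps$. For independent measurement vectors with any density, its iterates converge almost surely at the rate $\exp(-c(1-2p)^2T/d)$, where $c$ is an absolute constant. For an arbitrary distribution, we identify a linear-algebraic quantity that governs the rate. These bounds can be attained while reading one bit of each response. Among such methods they are optimal, up to a constant in the first two cases and a factor $\log d$ in the third. The same linear rate holds for ReLU regression after a burn-in. The analysis rests on an identity showing that a Gaussian log-density, evaluated at the true parameter, drifts upward whichever measurement is presented.
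\end{abstract}

\section{Introduction}

Gaussian elimination solves a stream of exact linear equations without any assumption on the equations. It uses at most $d$ of them and predicts the right-hand sides of the rest. Once a constant fraction of the right-hand sides is wrong, the streaming methods that are known to converge linearly need measurement vectors that are random and evenly spread. Real features are often badly scaled or nearly collinear, and in closed-loop applications they depend on earlier responses. This paper shows that robustness to corruptions at random positions requires no assumption on the measurements, and that it is available at the per-sample cost of recursive least squares.

\subsection{Robust linear and ReLU regression}

Our starting point is the method SGD-exp of Jeong, Needell and Rebrova \cite{JNR}, which is stochastic gradient descent on the $\ell_1$ loss with geometrically decreasing steps. They prove that after $T$ samples its error is, up to a prefactor,
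\[
\exp\left(-c\,\frac{(1-2p)^2\,T}{d\log^2T}\right),
\]
for both linear and ReLU responses and every corruption rate $p<1/2$. Their measurement vectors are independent and isotropic, and satisfy $\E|\inner{\ab,\ub}|\gtrsim\|\ub\|/\sqrt d$. They leave open how to handle an unknown covariance and how to remove the horizon $T$ from the step size.

The first restriction is the more serious one. The exponent in their analysis is proportional to $\min_{\|\ub\|=1}(\E|\inner{\ab,\ub}|)^2$, which is at most the smallest eigenvalue of $\E\,\ab\ab^\top$. Estimating the covariance is not enough, since this quantity can be as small as $d^{-2}$ for isotropic unit vectors. If the measurements are chosen adaptively, there is no fixed covariance to estimate.

\subsection{On corruption and measurement models}

We keep the \emph{Massart noise model} of \cite{JNR}. In each round the adversary gains control of the response with probability at most $p$, and may then report any value. The condition $p<1/2$ is needed for identifiability. The random positions are needed as well once the measurements are unrestricted: an adversary that picks positions could corrupt every equation in which some rare coordinate appears.

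For the measurement vectors we consider two settings. In an \emph{arbitrary stream}, each vector may depend on the true parameter, on past corruptions and on the state of the algorithm. The parameter need not be identifiable there, so the goal is to predict the clean responses. In a \emph{nondegenerate stream}, each new vector escapes any given hyperplane with some probability, and the goal is to recover the parameter.

\subsection{Contribution summary}

The method stores an iterate $\xb_k$ and a positive definite matrix $P_k$. On receiving $(\ab_k,y_k)$ it computes $s_k=(\ab_k^\top P_k\ab_k)^{1/2}$, turns the residual into the angle $\vartheta_k=2\arctan((y_k-\inner{\ab_k,\xb_k})/s_k)$, and sets
\begin{equation}\label{eq:intro}
P_{k+1}^{-1}=P_k^{-1}+\eta_k\cos\vartheta_k\,\frac{\ab_k\ab_k^\top}{s_k^2},
\qquad
\xb_{k+1}=\xb_k+\eta_k\sin\vartheta_k\,\frac{P_{k+1}\ab_k}{s_k}.
\end{equation}
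This takes $O(d^2)$ operations. The following statement summarizes Theorems~\ref{thm:sel}--\ref{thm:lower}.

\begin{thm}[Informal]
Let $\|\xb\|\le1$, let the responses carry Massart noise of rate $p<1/2$, and let $\eps$ be small. With suitable step sizes $\eta_k$, none of which depends on a horizon, iteration \eqref{eq:intro} has the following properties.
\begin{enumerate}
\item On an arbitrary stream, it reads $O(d\log(1/\eps)/(1-2p)^2)$ responses in expectation. With high probability it predicts every other clean response to within $\eps$.
\item If the $\ab_k$ are i.i.d.\ with any density, then almost surely
\[
\|\xb-\xb_T\|\le\exp\left(-\frac{(1-2p)^2\,T}{320\,d}+o(T)\right).
\]
If the density is symmetric, the same holds for ReLU responses after a burn-in that succeeds with high probability.
\item If the $\ab_k$ are i.i.d.\ with an arbitrary law $\mu$, then $O(\log 2d)$ runs recover $\xb$ to accuracy $\eps$ from
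\[
O\left(\frac{\log(2d)\log(1/\eps)}{\omega(\mu)(1-2p)^2}\right)\ \text{samples, where}\quad
\omega(\mu):=\inf_{E\ne\{0\}}\frac{\PP(\ab\notin E^\perp)}{\dim E}
\]
and $E$ ranges over linear subspaces.
\end{enumerate}
One bit of each linear response suffices for these bounds. Among one-bit methods, the first two are optimal up to a constant and the third up to $O(\log 2d)$.
\end{thm}

The exponent thus contains no condition number and no logarithm of $T$. Conditioning enters the sample complexity only through a logarithm. This settles the unknown covariance and unknown horizon questions of \cite{JNR}, at the price of storing a $d\times d$ matrix. We know of no earlier polynomial-time method for adaptive streams with Massart noise whose bound is linear in $d$ and logarithmic in $1/\eps$.

\subsection{Related works}

Pesme and Flammarion \cite{PF} analyze SGD on the $\ell_1$ loss for Gaussian features and oblivious corruptions, and obtain a polynomial rate. The quantile methods of Haddock, Needell, Rebrova and Swartworth \cite{HNRS} converge linearly on random, well-conditioned systems. Battaglia et al.\ \cite{Bat} recently treated a streaming version under Massart noise, for vectors uniform on the sphere and corruption rates up to about $7\%$.

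Diakonikolas, Park and Tzamos \cite{DPT} recover linear and ReLU models exactly under Massart noise and weak distributional assumptions. Their algorithms work offline with on the order of $d^3$ independent samples, and combine a radial isotropic transformation with convex programming. Chen, Koehler, Moitra and Yau \cite{CKMY} allow adaptively chosen covariates and dense noise. They use semidefinite programming, and their excess error decreases polynomially in the number of samples.

With one-bit feedback, our problem is close to contextual search. Without noise, the ellipsoid method of Cohen, Lobel and Paes Leme \cite{CLP} needs on the order of $d^2\log(d/\eps)$ comparisons. Lobel, Paes Leme and Vladu \cite{LPV} reduce this to $d\log(d/\eps)$ by computing centroids. Paes Leme, Podimata and Schneider \cite{PPS} tolerate corrupted comparisons by maintaining a general probability density on $\R^d$. Theorem~\ref{thm:lower} gives a noise-tolerant method that needs only about $d\log(d/\eps)$ comparisons, at the cost per step of the ellipsoid method. The requirement that a learner either abstain or be accurate comes from \cite{LLWS}.

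\subsection{Recursive least squares with signed weights}

Several ingredients of \eqref{eq:intro} are classical. The normalization by $\ab^\top P\ab$ appears in Shor's space dilation \cite{Shor}, in Tyler's scatter estimator \cite{Tyler} and in Forster's transformation \cite{Forster}. The pair $(\sin\vartheta,-\cos\vartheta)$ is the location and scale score of the Cauchy family; see \cite{McC}. Rank-one covariance updates of either sign occur in Masreliez's robust filter \cite{Mas} and in evolution strategies \cite{JA}. Measuring progress by a Gaussian log-density is standard for exponential weights \cite{HEK}.

Our contribution is the way these pieces fit together under Massart noise. Let $t$ be the prediction error in units of $s_k$. Shrinking $P_k$ by a relative amount $\eta$ gains $\eta$ in log-determinant, but raises the squared error in the metric $P_k^{-1}$ by $\eta t^2$. Since $t^2$ can be of order $d$, a method that always shrinks has to take very small steps. In \eqref{eq:intro}, a large residual makes $P_k$ \emph{expand}. To first order, a clean response then gains exactly $\eta(1+t^2)$, and no response can lose more than that. The noise is outvoted for every value of $t$, so the step size can be independent of $d$.

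\subsection{Organization}

Section~\ref{sec:results} gives the models, the method and the main theorems. Section~\ref{sec:drift} contains a drift lemma for processes with unbounded jumps. Sections~\ref{sec:linear} and~\ref{sec:relu} prove the linear and ReLU results. Section~\ref{sec:lower} treats one-bit methods and lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Main results}\label{sec:results}

Throughout, $\kappa:=1-2p\in(0,1]$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_E$ is the orthogonal projection onto $E$. Constants in $O(\cdot)$ are absolute. We count operations on real numbers.

\subsection{Model 1: Streaming linear system}

The unknown vector $\xb\in\R^d$ satisfies $\|\xb\|\le R$. In round $k=0,1,\dots$ we receive $\ab_k$ and then may read $y_k$. We assume $\|\ab_k\|\le1$, which can be arranged by rescaling each equation. Let $\F_k\subset\G_k\subset\F_{k+1}$ be $\sigma$-algebras, where $\F_k$ contains everything that happened before round $k$ and $\G_k$ also contains $\ab_k$.

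\begin{assumption}[Massart noise]\label{as:massart}
For every $k$, $\ \PP(y_k\ne\inner{\ab_k,\xb}\mid\G_k)\le p<1/2$.
\end{assumption}

For prediction we assume nothing else. For recovery of $\xb$ we use one of the next two conditions, with $\gamma,\theta,\omega\in(0,1]$.

\begin{assumption}[Escape from hyperplanes]\label{as:ball}
For every $k$ and every unit vector $\ub$, $\ \PP(|\inner{\ab_k,\ub}|\ge\gamma\mid\F_k)\ge\theta$.
\end{assumption}

\begin{assumption}[Escape from subspaces]\label{as:sub}
For every $k$ and every subspace $E$, $\ \PP(\|\Pi_E\ab_k\|\ge\gamma\mid\F_k)\ge\omega\dim E$.
\end{assumption}

\begin{rem}[Every distribution is covered]\label{rem:compact}
Let the $\ab_k$ be i.i.d.\ with law $\mu$. For every $\omega<\omega(\mu)$, Assumption~\ref{as:sub} holds with some $\gamma>0$. Indeed, the sets $\{E:\PP(\|\Pi_E\ab\|>\gamma)>\omega\dim E\}$ are open, grow as $\gamma\downarrow0$, and cover the compact space of nonzero subspaces. In the same way, Assumption~\ref{as:ball} holds with some $\gamma>0$ for every $\theta<\inf_{\ub\neq0}\PP(\inner{\ab,\ub}\ne0)$. In particular, $\theta=1/2$ is valid whenever hyperplanes through the origin have probability zero.
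\end{rem}

\subsection{Model 2: Streaming ReLU regression}

Here the clean response is $\max\{\inner{\ab_k,\xb},0\}$, and Assumption~\ref{as:massart} is modified accordingly. We call the stream \emph{symmetric} if $\ab_k$ and $-\ab_k$ have the same law given $\F_k$. This still allows an adversary to choose each vector up to its sign. For recovery we use the following condition.

\begin{assumption}[Escape within half-spaces]\label{as:relu}
For every $k$ and all unit vectors $\ub,\vb$,
\[
\PP\big(\inner{\ab_k,\vb}\ge\gamma,\ |\inner{\ab_k,\ub}|\ge\gamma\mid\F_k\big)\ge\theta .
\]
\end{assumption}

By the argument of Remark~\ref{rem:compact}, every symmetric distribution that gives hyperplanes probability zero satisfies this for any $\theta<1/2$ and some $\gamma>0$.

\subsection{SRLS method and main theorems}

Define the map from the line to the unit circle
\[
\phi(r):=\left(\frac{2r}{1+r^2},\ \frac{1-r^2}{1+r^2}\right)=(\sin\vartheta,\cos\vartheta),\qquad\vartheta=2\arctan r .
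\]
Start from $\xb_0=0$ and $P_0=R^2I$. In round $k$ let
\[
s_k=(\ab_k^\top P_k\ab_k)^{1/2},\qquad \gb_k=\frac{P_k\ab_k}{s_k},\qquad r_k=\frac{y_k-\inner{\ab_k,\xb_k}}{s_k},\qquad(\alpha_k,\beta_k)=\phi(r_k),
\]
and update
\begin{equation}\label{eq:srls}
\xb_{k+1}=\xb_k+\frac{\eta_k\alpha_k}{1+\eta_k\beta_k}\,\gb_k,
\qquad
P_{k+1}=P_k-\frac{\eta_k\beta_k}{1+\eta_k\beta_k}\,\gb_k\gb_k^\top .
\end{equation}
By the Sherman--Morrison formula this is \eqref{eq:intro}. If $\ab_k=0$ we put $\eta_k=0$ and leave the state unchanged. We call $(\alpha_k,\beta_k)$ the \emph{feedback}. With $\eta:=\kappa/10$, we use two step size rules.
\begin{itemize}
\item \textbf{SRLS-sel}, the selective rule with threshold $\varrho>0$: $\eta_k=\eta\,\one_{\{s_k>\varrho\}}$. The response is read only if $s_k>\varrho$.
\item \textbf{SRLS-exp}, the exponential rule with parameter $\theta\in(0,1]$:
\[
\eta_k=\frac{\eta\,s_k^2}{s_k^2+\varrho_k^2},\qquad \varrho_k=R\lambda^{-k},\qquad\log\lambda=\frac{\theta\kappa^2}{160\,d}.
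\]
\end{itemize}
In all statements, $0<\eps\le R$ and $0<\delta<1$.

\begin{thm}[Arbitrary streams]\label{thm:sel}
Under Assumption~\ref{as:massart}, let $N$ be the total number of responses that SRLS-sel reads from an infinite stream, and let
\[
\Lambda:=1+d\log\left(1+\frac{4R^2}{\kappa\varrho^2}\right).
\]
Then $\E N\le40\Lambda/\kappa^2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:cert}
(\xb-\xb_k)^\top P_k^{-1}(\xb-\xb_k)\le\Lambda/\delta\quad\text{for all }k,
\end{equation}
and so $|\inner{\ab_k,\xb-\xb_k}|\le\varrho\sqrt{\Lambda/\delta}$ in every round whose response is not read. For $\varrho=\kappa\delta\eps^2/(3dR)$, these errors are at most $\eps$ and
\[
\E N=O\left(\frac{d}{\kappa^2}\log\frac{2dR}{\kappa\delta\eps}\right).
\]
\end{thm}

\begin{thm}[Linear convergence]\label{thm:exp}
Run SRLS-exp under Assumption~\ref{as:massart}.
\begin{enumerate}
\item[(a)] On an arbitrary stream and for every $T$, the expected number of rounds $k<T$ with $|\inner{\ab_k,\xb-\xb_k}|>R\lambda^{-k}$ is at most $\theta T/4+O\big(d\kappa^{-2}\log\frac{2d}{\theta\kappa}\big)$.
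\item[(b)] Under Assumption~\ref{as:ball}, there is a stopping time $\tau$, computable without knowledge of $\gamma$, such that $\|\xb-\xb_\tau\|\le\eps$ with probability at least $1-\delta$ and
\[
\E\tau=O\left(\frac{d}{\theta\kappa^2}\log\frac{2dR}{\theta\kappa\gamma\delta\eps}\right).
\]
\item[(c)] Under Assumption~\ref{as:ball}, almost surely
\[
\limsup_{T\to\infty}\frac1T\log\|\xb-\xb_T\|\le-\frac{\theta(1-2p)^2}{160\,d}.
\]
\end{enumerate}
Part (c) remains true if the probability in Assumption~\ref{as:ball} is only $\theta/2$.
\end{thm}

\begin{rem}[Unknown covariance]
Let $\ab$ satisfy the isotropic model of \cite[Assumption~2]{JNR} with constant $\widetilde C$, and suppose that the measurement vector is $M\ab$ for an unknown invertible $M$ with $\|M\|=1$. By the Paley--Zygmund inequality, Assumption~\ref{as:ball} holds with $\theta=\widetilde C^2/4$ and $\gamma=\widetilde C/(2\sqrt d\,\|M^{-1}\|)$. So $M$ has no effect on the rate, and costs $O(d\,\theta^{-1}\kappa^{-2}\log\|M^{-1}\|)$ additional samples.
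\end{rem}

For sparse measurements, $\theta/d$ is pessimistic. Uniformly random coordinate vectors, for example, have $\theta=\omega(\mu)=1/d$. The next theorem gives the right quantity.

\begin{thm}[Arbitrary distributions]\label{thm:sub}
Under Assumptions~\ref{as:massart} and~\ref{as:sub}, let $J=\lfloor\log_2d\rfloor+1$. There is a streaming method, made of at most $J$ runs of SRLS-sel and using amortized $O(d^2)$ operations per sample, that with probability at least $9/10$ returns $\hat\xb$ with $\|\xb-\hat\xb\|\le\eps$ after
\[
O\left(\frac{J}{\omega\kappa^2}\left(\log\frac R\eps+J\log\frac{2d}{\kappa\gamma}\right)\right)
\]
samples.
\end{thm}

For ReLU responses we use \eqref{eq:srls} with a different feedback, defined in Section~\ref{sec:relu}.

\begin{thm}[ReLU regression]\label{thm:relu}
Consider Model 2 with $p<1/2$. Each of the following is achieved with $O(d^2)$ operations per sample and with probability at least $1-2\delta$.
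\begin{enumerate}
\item[(a)] On any infinite symmetric stream, one can abstain in $O\big(d^2\kappa^{-2}\log^2\frac{2dR}{\delta\eps}\big)$ rounds and predict every other clean response to within $\eps$.
\item[(b)] Suppose that Assumption~\ref{as:relu} holds and that $\|\xb\|\ge R_0$ for a known $R_0>0$. A burn-in of $O\big(d^2\theta^{-1}\kappa^{-2}\log^2\frac{2dR}{\gamma\delta R_0}\big)$ samples produces a unit vector $\vb$ such that the later pairs $(\ab_k,y_k)\one_{\{\inner{\ab_k,\vb}\ge\gamma\}}$ satisfy Assumptions~\ref{as:massart} and~\ref{as:ball} for the linear model. Theorem~\ref{thm:exp} then applies to SRLS-exp run on these pairs.
\end{enumerate}
\end{thm}

A \emph{one-bit method} names a set $S_k\subset\R$ after seeing $\ab_k$, and learns only whether $y_k\in S_k$. The adversary may know $S_k$. SGD-exp is a one-bit method.

\begin{thm}[Optimality among one-bit methods]\label{thm:lower}\leavevmode
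\begin{enumerate}
\item[(a)] Theorems~\ref{thm:sel}--\ref{thm:sub} hold for a one-bit version of SRLS, with $\kappa$ replaced by $2(1-2p)/\pi$. If $p<1/4$, they also hold for a version that compares each response with a single threshold, with $\kappa$ replaced by $(1-4p)/(1+\pi)$.
\item[(b)] Let the $\ab_k$ be i.i.d.\ with law $\mu$. Suppose that a one-bit method achieves $\|\xb-\hat\xb\|\le\eps$ with probability at least $1/2$, for every $\|\xb\|\le R$ and every Massart adversary. Then its worst-case expected number of samples is at least
\[
\frac{\log(R/4\eps)}{2\,\omega(\mu)(1-2p)^2}.
\]
\item[(c)] Suppose that, on every stream, a one-bit method predicts all unread responses to within $\eps$ with probability at least $1/2$. Then in the worst case it reads at least $\frac{d}{2(1-2p)^2}\log\frac{R}{4\eps\sqrt d}$ responses in expectation.
\end{enumerate}
\end{thm}

Since $\omega(\mu)\le1/d$ always, part (b) matches Theorem~\ref{thm:exp} for constant $\theta$ as $\eps\to0$. By Remark~\ref{rem:compact}, it matches Theorem~\ref{thm:sub} within $O(J)$ for every $\mu$. The restriction to one-bit methods matters, because a batch method that sees the full responses can recover $\xb$ exactly \cite{DPT}.

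\begin{rem}[Integer systems]
Suppose that $\xb$ and the unscaled $\ab_k$ have integer entries of size at most $2^q$. After rescaling, Theorem~\ref{thm:sel} and rounding give \emph{exact} predictions in all but $O(d\kappa^{-2}(q+\log\frac{2d}{\kappa\delta}))$ rounds in expectation, except with probability $\delta$. This is a robust counterpart of the $d$ equations used by Gaussian elimination.
\end{rem}

\begin{rem}[Small dense noise]\label{rem:dense}
Suppose that clean responses carry $\G_k$-measurable perturbations of size at most $\nu$. By Lemma~\ref{lem:align} below, Theorem~\ref{thm:sel} remains true with $\kappa/2$ in place of $\kappa$, in both the method and the bounds, provided that $\varrho\ge2\nu/\sqrt\kappa$.
\end{rem}

\section{Background on drift analysis}\label{sec:drift}

We repeatedly use Ville's inequality: a nonnegative supermartingale $W_k$ satisfies $\PP(\sup_kW_k\ge w)\le\E W_0/w$.

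The analysis in \cite{JNR} uses Hajek's theorem \cite{Hajek}, which needs exponential moments of the increments. Our process can jump by a fixed fraction of its current value. We use the following second-moment substitute, which is a standard Lyapunov function argument.

\begin{lem}\label{lem:drift}
Let $V_k\ge0$ be adapted to $\F_k$, with $V_0$ constant and $V_{k+1}-V_k=X_k+b$ for a constant $b>0$. Let $D_k\ge0$ be random variables and put $\bar D_k=\E[D_k\mid\F_k]$. Suppose that, for some $\kappa\in(0,1]$ and $V_*\ge0$,
\begin{itemize}
\item[(C1)] $\E[X_k\mid\F_k]\le-\frac45\kappa\bar D_k$;
\item[(C2)] $|X_k|\le\frac32D_k$ and $D_k\le\frac\kappa9(1+V_k)$;
\item[(C3)] $\bar D_k\ge2b/\kappa$ whenever $V_k>V_*$.
\end{itemize}
Then $V_k/k\to0$ almost surely.
\end{lem}

\begin{proof}
Let $Z_k=1+V_k$. By (C2), each $Z_k$ is bounded and $\E[X_k^2\mid\F_k]\le\kappa Z_k\bar D_k/4$. Therefore
\[
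\E[Z_{k+1}^2-Z_k^2\mid\F_k]\le2Z_k\left(b-\tfrac45\kappa\bar D_k\right)+\tfrac12\kappa Z_k\bar D_k+2b^2\le Z_k(2b-\kappa\bar D_k)+2b^2 .
\]
By (C3), the right side is at most $K:=2b(1+V_*)+2b^2$. So $Z_k^2+K(T-k)$, for $0\le k\le T$, is a nonnegative supermartingale, and
\[
\PP\Big(\max_{k\le T}Z_k\ge T^{3/4}\Big)\le\frac{Z_0^2+KT}{T^{3/2}} .
\]
These probabilities are summable over $T=2^j$. The Borel--Cantelli lemma gives $Z_k=O(k^{3/4})$ almost surely.
\end{proof}

\section{SRLS convergence analysis for the linear problem}\label{sec:linear}

\subsection{Initial reductions}

Write $H_k=P_k^{-1}$ and
\[
t_k=\frac{\inner{\ab_k,\xb-\xb_k}}{s_k},\qquad U_k=(\xb-\xb_k)^\top H_k(\xb-\xb_k),\qquad Y_k=U_k-\log\det(R^2H_k),
\]
with $t_k=0$ if $\ab_k=0$. Up to an additive constant, $-Y_k/2$ is the log-density of $N(\xb_k,P_k)$ at $\xb$. We have $Y_0=U_0\le1$, and
\begin{equation}\label{eq:cs}
t_k^2\le U_k,\qquad\|\xb-\xb_k\|^2\le U_k\|P_k\|.
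\end{equation}

The next identity holds for any feedback in the unit disk.

\begin{lem}\label{lem:identity}
If $\alpha_k^2+\beta_k^2\le1$ and $0\le\eta_k\le1/2$, then \eqref{eq:srls} keeps $P_{k+1}$ positive definite, and
\[
Y_{k+1}-Y_k=-\eta_k\big[2\alpha_kt_k+\beta_k(1-t_k^2)\big]+\zeta_k
=-\eta_k(1+t_k^2)\inner{(\alpha_k,\beta_k),\phi(t_k)}+\zeta_k
\]
with $0\le\zeta_k\le2\eta_k^2$.
\end{lem}

\begin{proof}
We drop the index $k$ from $\alpha,\beta,\eta,s,t$. The vector $\ub=P_k^{1/2}\ab_k/s$ has norm one, and $\zb=H_k^{1/2}(\xb-\xb_k)$ satisfies $\|\zb\|^2=U_k$ and $\inner{\ub,\zb}=t$. In these coordinates,
\[
P_k^{1/2}H_{k+1}P_k^{1/2}=I+\eta\beta\,\ub\ub^\top\succ0,\qquad H_k^{1/2}(\xb-\xb_{k+1})=\zb-\frac{\eta\alpha}{1+\eta\beta}\ub .
\]
Hence $\det H_{k+1}=(1+\eta\beta)\det H_k$ and
\[
U_{k+1}=U_k-t^2+(1+\eta\beta)\left(t-\frac{\eta\alpha}{1+\eta\beta}\right)^2=U_k+\eta\beta t^2-2\eta\alpha t+\frac{\eta^2\alpha^2}{1+\eta\beta}.
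\]
This gives the identity with $\zeta_k=\eta\beta-\log(1+\eta\beta)+\eta^2\alpha^2/(1+\eta\beta)$. Since $0\le u-\log(1+u)\le u^2$ for $|u|\le1/2$, we have $0\le\zeta_k\le\eta^2\beta^2+2\eta^2\alpha^2\le2\eta^2$.
\end{proof}

By Lemma~\ref{lem:identity} and \eqref{eq:cs}, $U_k$ and $Y_k$ are bounded for each fixed $k$. All expectations below are therefore well defined.

We also record a consequence of the inequality between the arithmetic and geometric means. For $H\succ0$ and $u,v\ge0$,
\begin{equation}\label{eq:amgm}
\tr(R^2H)\le d(1+uv)\quad\Longrightarrow\quad\log\det(R^2H)\le d\log(1+uv)\le du+d\log(1+v).
\end{equation}

\subsection{SRLS drift estimates}

\begin{lem}\label{lem:align}
Let $\xi_k$ be $\G_k$-measurable with $|\xi_k|\le\nu$, and suppose that $\PP(y_k\ne\inner{\ab_k,\xb}+\xi_k\mid\G_k)\le p$. If $s_k>0$, the feedback $(\alpha_k,\beta_k)=\phi(r_k)$ satisfies
\begin{equation}\label{eq:align}
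\E\big[\inner{(\alpha_k,\beta_k),\phi(t_k)}\mid\G_k\big]\ge\kappa-2\nu^2/s_k^2 .
\end{equation}
\end{lem}

\begin{proof}
The map $\phi$ is $2$-Lipschitz and takes values in the unit circle. Thus
\begin{equation}\label{eq:lip}
\inner{\phi(r),\phi(t)}=1-\tfrac12\|\phi(r)-\phi(t)\|^2\ge1-2(r-t)^2 .
\end{equation}
An uncorrupted response has $r_k=t_k+\xi_k/s_k$, so its inner product is at least $1-2\nu^2/s_k^2$. A corruption lowers the inner product by at most $2$, and occurs with probability at most $p$.
\end{proof}

The rest of this section uses only two facts about the feedback: it lies in the unit disk, and it satisfies \eqref{eq:align}. Put
\[
X_k=Y_{k+1}-Y_k,\qquad D_k=\eta_k(1+t_k^2).
\]
Both step size rules are $\G_k$-measurable and have $\eta_k\le\kappa/10$, so $2\eta_k^2\le\kappa D_k/5$. Lemmas~\ref{lem:identity} and~\ref{lem:align} with $\nu=0$ now give
\begin{equation}\label{eq:drift}
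\E[X_k\mid\G_k]\le-\tfrac45\kappa D_k\le-\tfrac12\kappa D_k,\qquad|X_k|\le\tfrac32D_k .
\end{equation}
This holds for every value of $\ab_k$.

\subsection{Proof of Theorem~\ref{thm:sel}}

Let $N_k$ be the number of responses read before round $k$. Each of them increases $\tr H$ by at most $\eta/\varrho^2$, so $\tr(R^2H_k)\le d+\eta N_kR^2/\varrho^2$. Applying \eqref{eq:amgm} with $u=\kappa\eta N_k/(4d)$ and $v=4R^2/(\kappa\varrho^2)$, we get
\[
\log\det(R^2H_k)\le\frac{\kappa\eta}4N_k+\Lambda-1 .
\]
Consequently,
\[
W_k:=Y_k+\frac{\kappa\eta}2N_k+\Lambda-1\ \ge\ U_k+\frac{\kappa\eta}4N_k\ \ge\ 0 .
\]
If the response is read, then $D_k\ge\eta$. If it is not, then $W_{k+1}=W_k$. By \eqref{eq:drift}, $W_k$ is a supermartingale, and $W_0\le\Lambda$. Hence $\E N_k\le4\Lambda/(\kappa\eta)=40\Lambda/\kappa^2$ for all $k$, and monotone convergence bounds $\E N$.

Ville's inequality gives \eqref{eq:cert}. In an unread round, \eqref{eq:cs} then yields $|\inner{\ab_k,\xb-\xb_k}|\le s_k\sqrt{U_k}\le\varrho\sqrt{\Lambda/\delta}$. Finally, $\log(1+v)\le\sqrt v$ implies $\Lambda\le3dR/(\kappa\varrho)$ for $\varrho\le R$. For the stated threshold this gives $\varrho^2\Lambda/\delta\le\eps^2$. \qed

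\subsection{Proof of Theorem~\ref{thm:exp}}

Let
\[
b=2d\log\lambda=\frac{\kappa\eta\theta}8,\qquad B=1+\frac{\eta}{\lambda^2-1}\le1+\frac{8d}{\theta\kappa},\qquad\bar V=1+d\log B .
\]
Since $\eta_k/s_k^2\le\eta/\varrho_k^2$, we have $\|H_k\|\le R^{-2}(1+\eta\sum_{j<k}\lambda^{2j})\le B/\varrho_k^2$. So all eigenvalues of $BP_k/\varrho_k^2$ are at least one. The process
\[
V_k:=U_k+\log\det(BP_k/\varrho_k^2)=Y_k+d\log B+bk
\]
therefore satisfies
\begin{equation}\label{eq:V}
V_0\le\bar V,\qquad V_{k+1}-V_k=X_k+b,\qquad 0\le U_k\le V_k,\qquad\|P_k\|\le\varrho_k^2e^{V_k}.
\end{equation}
With $e_k=\inner{\ab_k,\xb-\xb_k}$, we have
\[
D_k=\eta\,\frac{s_k^2+e_k^2}{s_k^2+\varrho_k^2}.
\]
Thus $D_k\ge\eta$ if $|e_k|\ge\varrho_k$, and $D_k\ge\eta/2$ if $s_k\ge\varrho_k$.

\emph{Part (a).} Summing \eqref{eq:drift} gives
\begin{equation}\label{eq:sum}
\E V_T+\frac\kappa2\sum_{k<T}\E D_k\le\bar V+bT .
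\end{equation}
The expected number of rounds $k<T$ with $|e_k|>\varrho_k$ is therefore at most $2(\bar V+bT)/(\kappa\eta)=20\bar V/\kappa^2+\theta T/4$.

For the other two parts, apply Assumption~\ref{as:ball} to a top eigenvector of $P_k$ or to the direction of $\xb-\xb_k$. This shows that
\begin{equation}\label{eq:outside}
\E[D_k\mid\F_k]\ge\frac{\eta\theta}2=\frac{4b}\kappa\qquad\text{if }\ \|P_k\|\ge\varrho_k^2/\gamma^2\ \text{ or }\ \|\xb-\xb_k\|\ge\varrho_k/\gamma .
\end{equation}

\emph{Part (b).} Let $Q_k=\bar V(k+2)^3/\delta$ and $\tau=\min\{k:Q_k\tr P_k\le\eps^2\}$. By \eqref{eq:sum} and Markov's inequality, $\PP(U_k>Q_k)\le\delta/(k+2)^2$. So with probability at least $1-\delta$ we have $U_k\le Q_k$ for all $k$, and then $\|\xb-\xb_\tau\|\le\eps$ by \eqref{eq:cs}.

Let $k_0$ be the least index such that $Q_k\,d\varrho_k^2/\gamma^2\le\eps^2$ for all $k\ge k_0$. From $(k+2)^3\le6\lambda^{k+2}/\log^3\lambda$ we obtain
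\[
k_0=O\left(\frac1{\log\lambda}\log\frac{2dR}{\theta\kappa\gamma\delta\eps}\right).
\]
If $k_0\le k<\tau$, then $\tr P_k>d\varrho_k^2/\gamma^2$. By \eqref{eq:outside} and \eqref{eq:drift}, the drift of $V_k$ is then at most $b-2b=-b$. For $k<k_0$ it is at most $b$. Hence, for every $T$,
\[
0\le\E V_{\tau\wedge T}\le\bar V+bk_0-b\,\E(\tau\wedge T-k_0)_+ .
\]
Letting $T\to\infty$ gives $\E\tau\le2k_0+\bar V/b$, which is the stated bound.

\emph{Part (c).} Suppose that neither condition in \eqref{eq:outside} holds. Since $\|H_k\|\le B/\varrho_k^2$, we then have $V_k\le V_*:=B/\gamma^2+d\log(B/\gamma^2)$. So (C3) of Lemma~\ref{lem:drift} holds. It still holds if the probability in Assumption~\ref{as:ball} is halved, since \eqref{eq:outside} then gives $2b/\kappa$. Conditions (C1) and (C2) follow from \eqref{eq:drift} and $D_k\le\eta(1+U_k)$. Thus $V_T=o(T)$ almost surely. By \eqref{eq:cs} and \eqref{eq:V},
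\[
\|\xb-\xb_T\|^2\le V_Te^{V_T}R^2\lambda^{-2T}\le\lambda^{-2T}e^{o(T)} . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:sub}}

Each stage of the method determines $\xb$ in at least half of the remaining directions. For a number $\ell\ge1$ chosen below, put
\[
\Gamma=\frac{18\,d\sqrt\ell}{\kappa\gamma},\qquad\nu_j=Re^{-\ell}\Gamma^{j-1}.
\]
Stage $j$ begins with a subspace $E_j$ of dimension $m\ge1$ and a vector $\zb_j\in E_j^\perp$. Initially $E_1=\R^d$ and $\zb_1=0$. We call the pair $(E_j,\zb_j)$ \emph{valid} if $\|\zb_j-\Pi_{E_j^\perp}\xb\|\le\nu_j$.

In stage $j$, run SRLS-sel inside $E_j$ on the data $(\Pi_{E_j}\ab_k,\ y_k-\inner{\ab_k,\zb_j})$, with threshold $\varrho=2\nu_j/\sqrt\kappa$ and with $\kappa/2$ in place of $\kappa$. Call an eigenvalue of $P_k$ \emph{large} if it exceeds $\varrho^2/\gamma^2$. Count the large eigenvalues at the start of the stage and after every $\lceil m/4\rceil$ updates. End the stage when there are at most $m/2$ of them. Let $E_{j+1}$ be the span of their eigenvectors, let $E'$ be its orthogonal complement in $E_j$, and put $\zb_{j+1}=\zb_j+\Pi_{E'}\xb_k$. If $E_{j+1}=\{0\}$, return $\zb_{j+1}$. There are at most $J$ stages, and the eigenvalue computations cost $O(d^2)$ operations per update on average.

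\emph{Accuracy.} Condition on a valid start of stage $j$. The clean responses are then linear measurements of $\Pi_{E_j}\xb$, perturbed by at most $\nu_j$. Remark~\ref{rem:dense} applies, with
\[
\Lambda=1+m\log(1+2R^2/\nu_j^2)\le4m\ell .
\]
Except with probability $1/(20J)$, we have $U_k\le20J\Lambda$ throughout the stage. Since $J\le d$, at its end
\[
\|\zb_{j+1}-\Pi_{E_{j+1}^\perp}\xb\|^2\le\nu_j^2+\frac{\varrho^2}{\gamma^2}U_k\le\nu_j^2\left(1+\frac{320\,Jm\ell}{\kappa\gamma^2}\right)\le\nu_{j+1}^2 .
\]
So with probability at least $19/20$ all pairs are valid, and the final error is at most $Re^{-\ell}\Gamma^J$. Because $J\log\ell\le\ell+J\log J$, this is at most $\eps$ for some
\[
\ell=O\left(\log\frac R\eps+J\log\frac{2d}{\kappa\gamma}\right).
\]

\emph{Duration.} By interlacing, a rank-one update changes the number of large eigenvalues by at most one. So while the stage is running, the eigenvectors with large eigenvalues span a subspace $E$ of dimension more than $m/4$. If $\|\Pi_E\ab_k\|\ge\gamma$, then $s_k>\varrho$. By Assumption~\ref{as:sub}, each round is therefore an update with conditional probability at least $\omega m/4$. After a valid start, the expected number of updates is at most $160\Lambda/\kappa^2$. The expected length of the stage is thus $O(\ell/(\omega\kappa^2))$. By Markov's inequality, the stages with valid starts have total length $O(J\ell/(\omega\kappa^2))$ with probability at least $19/20$. \qed

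\section{SRLS analysis on streaming ReLU}\label{sec:relu}

\subsection{Initial reductions}

A zero response hides the size of the linear residual. As observed in \cite{JNR}, it does not hide the sign when $\inner{\ab_k,\xb_k}\ge0$. Let $\sigma_k=1$ if $y_k>\inner{\ab_k,\xb_k}$, and $\sigma_k=-1$ otherwise. If $\inner{\ab_k,\xb_k}\ge0$ and the response is clean, then $\sigma_k=1$ exactly when $t_k>0$. Hence
\begin{equation}\label{eq:sign}
\E[\sigma_kt_k\mid\G_k]\ge\kappa|t_k|\qquad\text{on the event }\inner{\ab_k,\xb_k}\ge0 .
\end{equation}

Given a threshold $\varrho$, define
\[
\Lambda'=1+d\log\left(1+\frac{8R^2}{\varrho^2}\right),\qquad A=\sqrt{\Lambda'+2\log(1/\delta)},\qquad h=\frac\kappa{2A},\qquad\eta'=\frac h4 .
\]
We run \eqref{eq:srls} with feedback $(\alpha_k,\beta_k)=(\sigma_k/2,h)$. We take $\eta_k=\eta'$ if $s_k>\varrho$ and $\inner{\ab_k,\xb_k}\ge0$, and $\eta_k=0$ otherwise. This is a subgradient method with space dilation in the sense of \cite{Shor}.

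\subsection{Drift estimate and proof of Theorem~\ref{thm:relu}}

\begin{lem}\label{lem:relu}
On any stream, with probability at least $1-\delta$, we have $U_k<A^2$ for all $k$ and the total number of updates is less than $\bar N:=128A^4/\kappa^2$.
\end{lem}

\begin{proof}
Let $N_k$ count the updates before round $k$. Then $\tr(R^2H_k)\le d+\eta'hN_kR^2/\varrho^2$. By \eqref{eq:amgm} with $u=\eta'hN_k/(8d)$ and $v=8R^2/\varrho^2$,
\[
W_k:=Y_k+\frac{\eta'h}4N_k+\Lambda'-1\ \ge\ U_k+\frac{\eta'h}8N_k,\qquad W_0\le\Lambda' .
\]
Consider an update at which $W_k<A^2$. Then $|t_k|\le A$, so $ht_k^2\le\kappa|t_k|/2$. By Lemma~\ref{lem:identity}, the increment $\Delta=W_{k+1}-W_k$ equals
\[
\Delta=-\eta'\sigma_kt_k+\eta'ht_k^2-\tfrac34\eta'h+\zeta_k,\qquad0\le\zeta_k\le\tfrac12\eta'h .
\]
Using \eqref{eq:sign}, $\eta'A=\kappa/8$ and $h\le1/2$, we obtain
\[
\E[\Delta\mid\G_k]\le-\eta'\left(\frac{\kappa|t_k|}2+\frac h4\right),\qquad|\Delta|\le\eta'\left(\frac32|t_k|+h\right)\le1,\qquad\Delta^2\le\eta'\left(\kappa|t_k|+\frac h2\right).
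\]
Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\E[e^{\Delta/2}\mid\G_k]\le1$. So $e^{W_k/2}$, stopped when $W_k$ first reaches $A^2$, is a supermartingale. By Ville's inequality, that level is reached with probability at most $e^{(\Lambda'-A^2)/2}=\delta$. Otherwise $U_k<A^2$ and $N_k<8A^2/(\eta'h)=\bar N$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
For a target accuracy $\eps'\le R$, take $\varrho=\delta(\eps')^2/(6dR)$. Then $A^2\le6dR/(\delta\varrho)$, so
\[
A\varrho\le\eps',\qquad\bar N=O\left(\frac{d^2}{\kappa^2}\log^2\frac{2dR}{\delta\eps'}\right).
\]
In each part we designate certain rounds as trials, in such a way that a trial is an update with conditional probability at least some $q>0$. By the Chernoff bound, the probability that $\lceil2\bar N/q\rceil$ trials take place and contain fewer than $\bar N$ updates is at most $e^{-\bar N/4}\le\delta$. So with probability at least $1-2\delta$, the conclusion of Lemma~\ref{lem:relu} holds and there are at most $2\bar N/q$ trials.

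\emph{Part (a).} Take $\eps'=\eps$. The trials are the rounds with $s_k>\varrho$, and we abstain in them. Whether a round is a trial does not depend on the sign of $\ab_k$, so symmetry gives $q=1/2$. In any other round we predict $\max\{\inner{\ab_k,\xb_k},0\}$. By \eqref{eq:cs}, the error is at most $A\varrho\le\eps$.

\emph{Part (b).} Take $\eps'=\gamma^2R_0/(2\sqrt d)$. End the burn-in at the first $k$ with $\tr P_k\le d\varrho^2/\gamma^2$, and let $\hat\xb$ be the iterate at that time. The trials are the rounds of the burn-in. In each of them $\|P_k\|>\varrho^2/\gamma^2$. Apply Assumption~\ref{as:relu} with a top eigenvector of $P_k$ and the direction of $\xb_k$, or any direction if $\xb_k=0$. This gives $q=\theta$.

By \eqref{eq:cs}, $\|\xb-\hat\xb\|\le A\varrho\sqrt d/\gamma\le\gamma R_0/2$. In particular $\|\hat\xb\|\ge R_0/2$. Let $\vb=\hat\xb/\|\hat\xb\|$. If $\inner{\ab_k,\vb}\ge\gamma$, then
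\[
\inner{\ab_k,\xb}\ge\gamma\|\hat\xb\|-\|\xb-\hat\xb\|\ge0,
\]
so the clean response is linear. The event $\|\xb-\hat\xb\|\le\gamma R_0/2$ is determined at the end of the burn-in. Conditionally on it, the later pairs $(\ab_k,y_k)\one_{\{\inner{\ab_k,\vb}\ge\gamma\}}$ satisfy Assumption~\ref{as:massart}. They satisfy Assumption~\ref{as:ball} by Assumption~\ref{as:relu}.
\end{proof}

\begin{rem}[Linear dependence on $d$ when $p<1/3$]\label{rem:third}
Suppose that the stream is symmetric, that $\inner{\ab_k,\xb}\ne0$ almost surely, and that $p<1/3$. Use SRLS-sel with the feedback $\phi(r_k)\one_{\{y_k>0\}}$. Condition on $\F_k$ and on the pair $\{\ab_k,-\ab_k\}$, which together determine $s_k$ and $t_k^2$. With probability $1/2$ we have $\inner{\ab_k,\xb}>0$, and then the inner product in \eqref{eq:align} has mean at least $1-2p$. Otherwise a clean response gives zero feedback, and the mean is at least $-p$. So \eqref{eq:drift} holds under this conditioning, and Theorem~\ref{thm:sel} holds for ReLU responses with $\kappa=(1-3p)/2$.
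\end{rem}

\section{One-bit methods and lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

It suffices to construct one-bit feedback that lies in the unit disk and satisfies \eqref{eq:align} with the stated value of $\kappa$. Draw $\psi$ uniformly from $(-\pi,\pi)$, independently of $\G_k$. As in the Massart model, the corruption probability is at most $p$ given $\G_k$ and $\psi$, while the corrupted value may depend on both. Let $r^\circ=t_k+\xi_k/s_k$ be the value that $r_k$ takes if there is no corruption.

\emph{Intervals.} Let $\ub=(\sin\psi,\cos\psi)$ and $\sigma=\sign\inner{\ub,\phi(r_k)}$, and use the feedback $\sigma\ub$. The bit $\sigma$ is the sign of a quadratic polynomial in $y_k$, so it records whether $y_k$ lies in an interval. Without corruptions, the feedback has mean $\frac2\pi\phi(r^\circ)$. A wrong bit lowers its inner product with $\phi(t_k)$ by at most $2|\inner{\ub,\phi(t_k)}|$, which has mean $4/\pi$. By \eqref{eq:lip}, the left side of \eqref{eq:align} is at least $\frac2\pi(1-2p-2\nu^2/s_k^2)$.

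\emph{Thresholds.} Let $\sigma=\sign(r_k-\tan(\psi/2))$, and use the feedback
\[
\frac{(0,-1)+\pi\sigma\,(\cos\psi,-\sin\psi)}{1+\pi}.
\]
Without corruptions, $\sigma=\sign(\vartheta-\psi)$ for $\vartheta=2\arctan r^\circ$. The numerator then has mean
\[
(0,-1)+\frac12\left(\int_{-\pi}^\vartheta-\int_\vartheta^\pi\right)(\cos\psi,-\sin\psi)\,d\psi=(\sin\vartheta,\cos\vartheta)=\phi(r^\circ).
\]
A wrong bit lowers the inner product of the numerator with $\phi(t_k)$ by at most $2\pi|\inner{(\cos\psi,-\sin\psi),\phi(t_k)}|$, which has mean $4$. So the left side of \eqref{eq:align} is at least $(1-4p-2\nu^2/s_k^2)/(1+\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b) and (c)}

We use the usual converse argument for a channel with feedback. In each round, independently with probability $p$, the adversary moves $y_k$ into $S_k$ if it was outside, and out of $S_k$ if it was inside. If $S_k$ is empty or all of $\R$, the bit carries no information anyway. Each informative bit thus passes through a binary symmetric channel. Given the past, it carries at most
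\[
p\log(2p)+(1-p)\log(2-2p)\le\kappa^2
\]
nats of information about $\xb$.

For (b), fix a subspace $E$ of dimension $m\ge1$, and draw $\xb$ uniformly from the ball of radius $R$ in $E$. A round with $\ab_k\in E^\perp$ carries no information. Let $\tau$ be the number of samples used. The event $\{\tau>k\}$ is independent of $\ab_k$, so the chain rule gives
\[
I(\xb;\hat\xb)\le\kappa^2\,\PP(\ab\notin E^\perp)\,\E\tau .
\]
An estimate that is independent of $\xb$ is $\eps$-accurate with probability at most $(\eps/R)^m$. The data processing inequality, applied to the event of success, gives
\[
I(\xb;\hat\xb)\ge\frac m2\log\frac R\eps-\log2\ge\frac m2\log\frac R{4\eps}.
\]
Comparing the two bounds and optimizing over $E$ proves (b).

For (c), let the stream cycle through the coordinate vectors, and take $E=\R^d$. We may assume that the number $N$ of responses read has finite mean. The predictions made in a full cycle after the last read response form an estimate $\hat\xb$ with $\|\xb-\hat\xb\|\le\eps\sqrt d$ with probability at least $1/2$. The whole transcript carries at most $\kappa^2\,\E N$ nats about $\xb$. Hence $\kappa^2\,\E N\ge\frac d2\log\frac{R}{4\eps\sqrt d}$. \qed

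\section{Conclusion}\label{sec:conclusion}

Linear convergence under Massart noise does not require well-conditioned or independent measurements. A rank-one recursion whose weights may be negative gives accurate predictions on every stream, and attains the rate $\exp(-c(1-2p)^2T/d)$ for every distribution with a density.

Three gaps remain. For ReLU responses with $1/3\le p<1/2$, our bounds for symmetric streams and for the burn-in are quadratic in $d$; compare Remark~\ref{rem:third}. For distributions that put large mass on subspaces, the upper and lower bounds differ by a factor $\log d$. Finally, our lower bounds concern one-bit methods. We do not know whether an efficient method that reads full real responses can avoid the factor $\log(1/\eps)$ on adaptive streams.

\begin{thebibliography}{99}

\bibitem{Bat} E.~Battaglia, J.-F.~Cai, J.~Chen, A.~Ma, D.~Needell, and T.~Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.

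\bibitem{CKMY} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In \emph{FOCS}, 2021. arXiv:2010.04157.

\bibitem{CLP} M.~C.~Cohen, I.~Lobel, and R.~Paes Leme. Feature-based dynamic pricing. \emph{Management Science}, 66, 2020.

\bibitem{DPT} I.~Diakonikolas, J.~Park, and C.~Tzamos. ReLU regression with Massart noise. In \emph{NeurIPS}, 2021. arXiv:2109.04623.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.

\bibitem{HNRS} J.~Haddock, D.~Needell, E.~Rebrova, and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.

\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14, 1982.

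\bibitem{HEK} D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski. The many faces of exponential weights in online learning. In \emph{COLT}, 2018.

\bibitem{JA} G.~A.~Jastrebski and D.~V.~Arnold. Improving evolution strategies through active covariance matrix adaptation. In \emph{IEEE Congress on Evolutionary Computation}, 2006.

\bibitem{JNR} H.~Jeong, D.~Needell, and E.~Rebrova. Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204, 2024.

\bibitem{LLWS} L.~Li, M.~L.~Littman, T.~J.~Walsh, and A.~L.~Strehl. Knows what it knows: a framework for self-aware learning. \emph{Machine Learning}, 82, 2011.

\bibitem{LPV} I.~Lobel, R.~Paes Leme, and A.~Vladu. Multidimensional binary search for contextual decision-making. \emph{Operations Research}, 66, 2018.

\bibitem{Mas} C.~J.~Masreliez. Approximate non-Gaussian filtering with linear state and observation relations. \emph{IEEE Trans. Automat. Control}, 20, 1975.

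\bibitem{McC} P.~McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.}, 24, 1996.

\bibitem{PPS} R.~Paes Leme, C.~Podimata, and J.~Schneider. Corruption-robust contextual search through density updates. In \emph{COLT}, 2022.

\bibitem{PF} S.~Pesme and N.~Flammarion. Online robust regression via SGD on the $\ell_1$ loss. In \emph{NeurIPS}, 2020.

\bibitem{Shor} N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{Tyler} D.~E.~Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 1987.

\end{thebibliography}

\end{document}
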